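\documentclass{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Convergence curves of pivoted Cholesky for Lipschitz and $C^{1,1}$ kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which convergence histories the Cholesky algorithm with complete pivoting can produce for a symmetric positive definite kernel on a compact convex set $\Omega\subset\R^d$ with nonempty interior. Let $p_n$ be the supremum norm of the residual before step $n$. Jeong, Townsend, and Wang bounded $p_n$ by a multiple of the separation distance of the pivots for Lipschitz kernels, and proved $p_n=\cO(n^{-2/d})$ for $C^{1,1}$ kernels. We show that the first bound is the only constraint besides monotonicity: any pivots and any positive nonincreasing values that obey it are produced exactly by some Lipschitz kernel. In contrast, no $C^{1,1}$ kernel attains the second rate. A positive nonincreasing sequence is the convergence curve of such a kernel if and only if $\sum np_n<\infty$ when $d=1$, $\sum p_n/\log(e+1/(np_n))<\infty$ when $d=2$, and $\sum p_n^{d/2}<\infty$ when $d\ge3$. The first characterization extends to all noninteger orders of H\"older smoothness, and the second to all even orders.
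\end{abstract}

\maketitle

\section{Introduction}
The pivoted Cholesky algorithm compresses a symmetric positive definite (SPD) kernel by removing one rank-one term at a time. With complete pivoting, it also reports its own error at each step, and the resulting convergence curve is what one uses to decide when to stop. Smoothness of the kernel is known to force this curve downward. Much less is known about which curves actually occur, and hence about how much room is left to improve the known bounds.

Throughout, $\Omega\subset\R^d$ is compact and convex with nonempty interior, and $K:\Omega\times\Omega\to\R$ is a continuous SPD kernel.\footnote{We use SPD in the strict sense: $[K(x_i,x_j)]$ is symmetric positive definite whenever the points $x_i$ are distinct. The algorithm therefore never terminates.} Starting from $R_0=K$, complete pivoting takes the pivot $z_n$ to be a maximizer of $R_{n-1}(x,x)$ and sets
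\begin{equation}\label{eq:chol}
p_n=R_{n-1}(z_n,z_n),\qquad u_n=\frac{R_{n-1}(\cdot,z_n)}{\sqrt{p_n}},\qquad R_n=R_{n-1}-u_n\otimes u_n,
\end{equation}
where $(u\otimes v)(x,y)=u(x)v(y)$. The residuals are positive semidefinite, so $p_n=\|R_{n-1}\|_\infty$ and $p_1\ge p_2\ge\cdots>0$. We call $(p_n)$ a \emph{convergence curve} of $K$, and say that $K$ \emph{realizes} $(z_n,p_n)$. The separation distance of the first $n$ pivots is
\[
q_n=\min_{1\le i<j\le n}|z_i-z_j|,\qquad q_1=\infty .
\]
For $s=\kappa+\alpha$, with $\kappa\ge0$ an integer and $0<\alpha\le1$, we write $\cC^s$ for the H\"older class $C^{\kappa,\alpha}$. Thus $\cC^1$ consists of Lipschitz functions and $\cC^2=C^{1,1}$. Smoothness of a kernel always refers to both variables jointly.

Jeong, Townsend, and Wang~\cite{JTW} proved that $p_n=\cO(q_n)=\cO(n^{-1/d})$ for Lipschitz kernels and that $p_n=\cO(n^{-2/d})$ for $C^{1,1}$ kernels. They list the staircases seen in convergence plots among their open directions. Their rates have since been recovered on metric spaces by entropy methods~\cite{quad}. Other upper bounds compare the algorithm with $n$-widths~\cite{Binev,DPW,NPU,SH} or with singular values~\cite{Gilles}. In particular, the rate $\cO(n^{-s/d})$ for $\cC^s$ kernels can be deduced from~\cite{DPW} and piecewise polynomial approximation. For translation-invariant kernels that reproduce a Sobolev space, matching lower rates and estimates on the separation distance are known~\cite{WSH}.

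These results concern rates, and they do not say whether a given sequence is a convergence curve. Inverse questions of this type have been answered for GMRES by Greenbaum, Pt\'ak, and Strako\v{s}~\cite{GPS}, and for the eigenvalues of $C^1$ kernels on an interval by Reade~\cite{Reade}. For pivoted Cholesky with no smoothness requirement, the triangular matrix model of Binev et al.~\cite{Binev} shows that every positive nonincreasing null sequence occurs. The difficulty is to control each step of the algorithm while keeping the kernel in a given smoothness class.

\subsection{Our contributions}
We solve this inverse problem in $\cC^s$ for every $s>0$ other than the odd integers $s\ge3$. This includes both classes above. In the following statements, $(p_n)$ is positive and nonincreasing.

\subsection*{Contribution 1}
The separation distance bound has a converse. Let $s=1$ or let $s$ be a noninteger, and let $z_1,z_2,\dots$ be any distinct points of $\Omega$. Then (see Theorem~\ref{thm:separation})
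\[
\text{some SPD kernel in $\cC^s$ realizes }(z_n,p_n)\quad\Longleftrightarrow\quad p_n=\cO(q_n^s).
\]
Hence, for Lipschitz kernels, only the constant in the separation distance bound of~\cite{JTW} can be improved. Every staircase below a multiple of $n^{-1/d}$ occurs.

\subsection*{Contribution 2}
Let $s$ be an even integer. Then $(p_n)$ is a convergence curve of an SPD kernel in $\cC^s$ if and only if (see Theorems~\ref{thm:necessary} and~\ref{thm:sufficient})
\begin{equation}\label{eq:test}
\begin{cases}
\ \displaystyle\sum_n n^{s/d-1}p_n<\infty, & d<s,\\[2.5ex]
\ \displaystyle\sum_n \frac{p_n}{\log\big(e+1/(np_n)\big)}<\infty, & d=s,\\[2.5ex]
\ \displaystyle\sum_n p_n^{d/s}<\infty, & d>s.
\end{cases}
\end{equation}
In particular, $\|R_n\|_\infty=o(n^{-2/d})$ for every SPD kernel in $C^{1,1}$. The middle case cannot be guessed from the other two, which both suggest $\sum p_n<\infty$. For example, some $C^{1,1}$ kernel on the square has $p_n=1/(n\log n\log\log n)$ for all large $n$, while none has $p_n=1/(n\log n)$ for all large $n$.

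\subsection*{Contribution 3}
Approximate complete pivoting produces the same set of curves, while the improvement to $o(n^{-2/d})$ fails for pivots on a uniform grid (see Section~\ref{sec:other}). We also find, up to an absolute constant, the smallest discrete diagonal Lipschitz constant of an SPD matrix with a prescribed pivot order and prescribed pivot values (see Corollary~\ref{cor:matrix}).

\subsection{Structure of the paper}
Section~\ref{sec:prescribe} reduces the inverse problem to the construction of suitable factors $u_n$. Section~\ref{sec:separation} treats Lipschitz and noninteger smoothness. We prove that~\eqref{eq:test} is necessary in Section~\ref{sec:necessary} and sufficient in Section~\ref{sec:sufficient}. Other pivoting strategies appear in Section~\ref{sec:other}, applications in Section~\ref{sec:consequences}, and open cases in Section~\ref{sec:conclusion}. The letters $c,C$ denote positive constants that may change from line to line and never depend on the step number.

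\section{Prescribing the steps of the pivoted Cholesky algorithm}\label{sec:prescribe}
It is easier to work with the factors in~\eqref{eq:chol} than with the kernel. They are known in kernel interpolation as the Newton basis~\cite{MS}, and they satisfy
\begin{equation}\label{eq:newton}
u_n(z_n)=\|u_n\|_\infty=\sqrt{p_n},\qquad u_n(z_k)=0\quad(k<n).
\end{equation}
Since every residual is positive semidefinite, each functional $\mu(f)=\sum_{i=1}^N c_if(x_i)$ obeys
\begin{equation}\label{eq:bessel}
\sum_n\mu(u_n)^2\le(\mu\otimes\mu)(K)=\sum_{i,j}c_ic_jK(x_i,x_j).
\end{equation}

To go in the other direction, let $(p_n)$ be nonincreasing with limit zero. We say that continuous functions $u_n$ on $\Omega$ are \emph{adapted} to $(z_n,p_n)$ if
\begin{equation}\label{eq:adapted}
u_n(z_n)=\sqrt{p_n},\qquad \sum_{k\ge n}u_k(x)^2\le p_n\qquad(x\in\Omega,\ n\ge1).
\end{equation}
This is the triangular model of~\cite{Binev}, written for functions. It forces $u_k(z_n)=0$ for $k>n$. If $p_n>0$, then $z_n$ is therefore a complete pivot for $\sum_{k\ge n}u_k\otimes u_k$, and the Cholesky step at $z_n$ deletes the first term. However, this kernel may be only semidefinite, and other maximizers may compete with $z_n$. A small perturbation repairs both defects.

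\begin{lemma}\label{lem:perturb}
Let $p_1\ge p_2\ge\cdots>0$ tend to zero, let $(u_n)$ be adapted to $(z_n,p_n)$, and suppose that $K=\sum_nu_n\otimes u_n$ lies in $\cC^s$. Then there is an SPD kernel $\tilde K$, arbitrarily close to $K$ in $\cC^s$, that realizes $(z_n,p_n)$. However ties are broken, complete pivoting on $\tilde K$ gives the values $p_n$, and it gives the pivots $z_n$ up to reordering those with equal values.
\end{lemma}
\begin{proof}
The points $z_n$ are distinct by~\eqref{eq:adapted}. From $K(\cdot,z_n)=\sum_{k\le n}u_k(z_n)u_k$ and induction, each $u_n$ lies in $\cC^s$. Let $E_n=\{z_k:k\ge n,\ p_k=p_n\}$, which is a finite set.

We first remove unwanted ties. Put $v_k=(1-\epsilon_k|x-z_k|^2)u_k$, where $0<\epsilon_k\le(\diam\Omega)^{-2}$. The function $g_n=p_n-\sum_{k\ge n}v_k^2$ is continuous, since the series converges uniformly, and
\[
g_n\ge\Big(p_n-\sum_{k\ge n}u_k^2\Big)+\sum_{k\ge n}\epsilon_k|x-z_k|^2u_k^2 .
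\]
The right side can vanish only on $E_n$, and it is at least $\epsilon_kp_n|x-z_k|^2/2$ near $z_k\in E_n$. By compactness, $g_n\ge\eta_n\dist(x,E_n)^2$ for some $\eta_n>0$.

Next, set
\[
\tilde u_k=v_k+\Pi_kf_k,\qquad \Pi_k(x)=\prod_{l:\,p_l\ge p_k}|x-z_l|^2,
\]
where the $f_k$ are independent and $f_k$ is uniformly distributed in a ball about zero in the space of polynomials of degree at most $k$. For $n\le k$, the function $\Pi_k$ is bounded by a multiple of $\dist(x,E_n)^2$. We can therefore take the ball so small that
\[
|\tilde u_k^2-v_k^2|\le2^{-k-1}\eta_n\dist(x,E_n)^2\qquad(n\le k).
\]
Given $\epsilon>0$, choosing first $\epsilon_k$ and then the ball small enough also ensures that $\|\tilde u_k\otimes\tilde u_k-u_k\otimes u_k\|_{\cC^s}\le2^{-k}\epsilon$. Let $\tilde K=\sum_k\tilde u_k\otimes\tilde u_k$.

Now $\tilde u_k(z_k)=\sqrt{p_k}$, and $\sum_{k\ge n}\tilde u_k^2\le p_n$ with equality exactly on $E_n$. At $z_l\in E_n$, the only nonzero term of this sum is $\tilde u_l^2$. Starting from the residual $\sum_{k\ge n}\tilde u_k\otimes\tilde u_k$, complete pivoting must therefore use the points of $E_n$, it may do so in any order, and each step deletes the corresponding term. The assertions about pivots and values follow by induction.

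It remains to show that $\tilde K$ is almost surely SPD. If it is not SPD, there are distinct points $x_1,\dots,x_N$ and nonzero $c_1,\dots,c_N$ such that
\[
G_k(x,c):=\sum_{i=1}^Nc_i\tilde u_k(x_i)=0\qquad\text{for all }k.
\]
The $x_i$ cannot all be pivots, as one sees by taking $k$ to be the largest of their indices. So we may assume that $x_1$ is not a pivot. We exclude this event by the covering argument behind Bulinskaya's lemma (see~\cite{AW}).

Fix $N$, let $a=\min\{s,1\}$, and choose an integer $T$ with $aT>N(d+1)$. The parameters $(x,c)$ with distinct $x_i$ and $c_1\Pi_{N+T}(x_1)\ne0$ form a countable union of compact sets. Fix one such set $P$, and let $N<k\le N+T$. Polynomials of degree $k$ interpolate arbitrary data at $N$ points, so the functional $f\mapsto\sum_ic_i\Pi_k(x_i)f(x_i)$ is nonzero, and its norm is bounded below on $P$. At each point of $P$, these $T$ random variables $G_k$ are thus independent with uniformly bounded densities. They are also $a$-H\"older on $P$ with a deterministic constant. A common zero in $P$ makes all of them $\cO(\tau^a)$ at some point of a $\tau$-net of $P$ with $\cO(\tau^{-N(d+1)})$ elements. This has probability $\cO(\tau^{aT-N(d+1)})$, which tends to zero with $\tau$. A countable union over $P$ and $N$ completes the proof.
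\end{proof}

Every kernel in Theorems~\ref{thm:separation} and~\ref{thm:sufficient} is obtained from Lemma~\ref{lem:perturb}, so none of their curves depends on a favorable way of breaking ties.

\section{On the sharpness of the separation distance bound}\label{sec:separation}
For $n\ge2$, let $\rho_n=\min_{k<n}|z_n-z_k|$, so that $q_n=\min_{2\le j\le n}\rho_j$. Comparing volumes shows that $q_n\le Cn^{-1/d}$ for every sequence in $\Omega$ and every $n\ge2$. It also shows that $q_n\ge cn^{-1/d}$ if each point is chosen as far as possible from its predecessors.

We first extend the separation distance bound, proved in~\cite{JTW} for $s=1,2$, to every order. As noted in~\cite[Sec.~5]{JTW}, the diagonal of the residual need only vanish quadratically at a pivot. We avoid this obstacle by using that $u_n$ is small on all of $\Omega$.

\begin{lemma}\label{lem:upper}
Let $s>0$ and let $K\in\cC^s$ be SPD. Then complete pivoting satisfies $p_n\le Cq_n^s$ for $n\ge2$.
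\end{lemma}
\begin{proof}
Write $s=\kappa+\alpha$ and let $\rho_n\le r\le\diam\Omega$. By convexity, $E=\{x\in\Omega:|x-z_n|\le r\}$ contains a ball of radius $cr$. In this ball, place a scaled copy $\{\xi_i\}$ of a fixed unisolvent set for polynomials of degree $\kappa$. Its Lagrange polynomials satisfy $|\ell_i|\le C$ and $|\nabla\ell_i|\le C/r$ on $E$. Let $P=\sum_iu_n(\xi_i)\ell_i$.

For $x\in E$, the functional $\mu(f)=f(x)-\sum_i\ell_i(x)f(\xi_i)$ annihilates polynomials of degree $\kappa$. Hence $\mu\otimes\mu$ annihilates the degree $\kappa$ Taylor polynomial of $K$ at $(z_n,z_n)$, and~\eqref{eq:bessel} gives $|u_n-P|\le Cr^{s/2}$ on $E$. By~\eqref{eq:newton}, $|\nabla P|\le C\sqrt{p_n}/r$ on $E$. Comparing the values of $u_n$ at $z_n$ and at the nearest earlier pivot, we obtain
\[
\sqrt{p_n}\le Cr^{s/2}+C_1\sqrt{p_n}\,\rho_n/r,
\]
where we may assume $C_1\ge1$. If $2C_1\rho_n\le\diam\Omega$, the choice $r=2C_1\rho_n$ gives $p_n\le C\rho_n^s$. Otherwise this bound follows from $p_n\le p_1$. Finally, $q_n=\rho_j$ for some $j\le n$, and $p_n\le p_j$.
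\end{proof}

For the converse, we write the prescribed curve as a sum of flat steps,
\[
p_n=\sum_{m\ge n}b_m,\qquad b_m=p_m-p_{m+1}\ge0 .
\]
A single step of length $m$ is produced by $m$ disjoint bumps centered at $z_1,\dots,z_m$. The main observation is that such configurations can be superposed without violating~\eqref{eq:adapted}. We fix $\phi\in C^\infty(\R^d)$ with
\begin{equation}\label{eq:bump}
\phi(0)=1,\qquad 0\le\phi(\xi)\le\max\{1-|\xi|^2,0\},
\end{equation}
for instance $\phi(\xi)=\exp(-|\xi|^2/(1-|\xi|^2))$ for $|\xi|<1$ and $\phi=0$ elsewhere.

\begin{lemma}\label{lem:linear}
Let $z_n\in\Omega$ be distinct and let $p_1\ge p_2\ge\cdots>0$ tend to zero. Assume that either
\begin{enumerate}[label=(\alph*)]
\item $s$ is not an integer and $p_n=\cO(q_n^s)$, or
\item $s$ is an integer, $q_n\ge cn^{-1/d}$, and $\sum_nn^{s/d-1}p_n<\infty$.
\end{enumerate}
Then some SPD kernel in $\cC^s$ realizes $(z_n,p_n)$.
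\end{lemma}
\begin{proof}
Take $r_m=c'p_m^{1/s}$ in case (a) and $r_m=c'm^{-1/d}$ in case (b), with $c'>0$ so small that $2r_m\le q_m$. Define
\[
\phi_{n,m}(x)=\phi\Big(\frac{x-z_n}{r_m}\Big)\quad(n\le m),\qquad u_n=\frac1{\sqrt{p_n}}\sum_{m\ge n}b_m\phi_{n,m}.
\]
For fixed $m$, the functions $\phi_{n,m}$ vanish outside disjoint open balls. We have $u_n(z_n)=\sqrt{p_n}$, and the Cauchy--Schwarz inequality gives
\[
\sum_{k\ge n}u_k^2\le\sum_{k\ge n}\sum_{m\ge k}b_m\phi_{k,m}^2=\sum_{m\ge n}b_m\sum_{k=n}^m\phi_{k,m}^2\le p_n .
\]
So the $u_n$ are adapted. Expanding $K=\sum_nu_n\otimes u_n$ and grouping terms by the larger of the two summation indices, we find $K=\sum_mb_mG_m$, where
\[
G_m=\sum_{n\le m}\big(\phi_{n,m}\otimes g_{n,m}+g_{n,m}\otimes\phi_{n,m}\big),\qquad
g_{n,m}=\frac1{p_n}\Big(\frac{b_m}2\phi_{n,m}+\sum_{l=n}^{m-1}b_l\phi_{n,l}\Big).
\]
The coefficients in $g_{n,m}$ sum to at most one, and $r_l\ge r_m$ for $l\le m$. By disjointness, $\|\nabla^aG_m\|_\infty\le C_ar_m^{-a}$ for every integer $a\ge0$.

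In case (b), $\sum_mb_mr_m^{-s}\le C\sum_mb_m\sum_{n\le m}n^{s/d-1}=C\sum_nn^{s/d-1}p_n<\infty$, so $K$ is $s$ times continuously differentiable. In case (a), $\kappa<s<\kappa+1$, and $r_m\ge c't^{1/s}$ for $p_{m+1}<t\le p_m$. Thus $\sum_mb_mr_m^{-\kappa}\le C\int_0^{p_1}t^{-\kappa/s}\,dt<\infty$, and $K$ is $\kappa$ times continuously differentiable. Over a distance $h$, the increment of $\nabla^\kappa K$ is at most
\[
C\sum_mb_m\min\{r_m^{-\kappa},hr_m^{-\kappa-1}\}\le C\int_0^\infty\min\{t^{-\kappa/s},ht^{-(\kappa+1)/s}\}\,dt\le Ch^{s-\kappa}.
\]
In both cases $K\in\cC^s$, and Lemma~\ref{lem:perturb} applies.
\end{proof}

The last integral diverges when $s=1$, because each scale can add a fixed amount to the gradient of $K$. To obtain a Lipschitz kernel, we must make these contributions cancel. We do so by replacing the bumps with a partition of unity of Whitney type~\cite[Ch.~VI]{Stein}, in which each piece is assigned to the \emph{earliest} nearby pivot. Write $D_m(x)=\min_{n\le m}|x-z_n|$ and $A=4+4\sqrt d$.

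\begin{lemma}\label{lem:whitney}
Let $z_n\in\Omega$ be distinct. There are locally Lipschitz functions $\theta_{n,m}\ge0$ on $\R^d$, for $1\le n\le m$, with the following properties, where $C$ depends only on $d$.
\begin{enumerate}[label=(\roman*)]
\item $\sum_{n\le m}\theta_{n,m}^2=1$ and $\theta_{n,m}(z_n)=1$.
\item If $\theta_{n,m}(x)\ne0$, then $D_m(x)\le|x-z_n|\le AD_m(x)$.
\item For almost every $x$, the sum $\sum_{n\le m}|\nabla\theta_{n,m}(x)|^2$ is at most $C/D_m(x)^2$, and it vanishes unless $q_m\le2AD_m(x)$.
\item If $x$ is not a pivot and $r>0$, then at most $C$ indices $n$ satisfy both $r\le|x-z_n|\le2r$ and $\theta_{n,m}(x)\ne0$ for some $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\gamma(t)=0$ otherwise, so that $\sum_{j\in\Z}\gamma(t-j)^2=1$. For $j\in\Z$, $k\in\Z^d$, and $D_m(x)>0$, put
\[
\omega_{m,j,k}(x)=\gamma\big(j+\log_2D_m(x)\big)\prod_{i=1}^d\gamma(2^jx_i-k_i).
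\]
Then $\sum_{j,k}\omega_{m,j,k}^2=1$, with at most $2^{d+1}$ nonzero terms at each point. Write $B(x,r)$ for a closed ball and let $B_{j,k}=B(2^{-j}k,(2+\sqrt d)2^{-j})$. If $\omega_{m,j,k}(x)\ne0$, then
\begin{equation}\label{eq:balls}
2^{-j-1}<D_m(x)<2^{1-j},\qquad B(x,2^{1-j})\subset B_{j,k}\subset B(x,A2^{-j-1}).
\end{equation}
In this case $\ell(j,k)=\min\{n:z_n\in B_{j,k}\}$ exists and is at most $m$. Note that $\ell(j,k)$ does not depend on $m$. Define
\[
\theta_{n,m}=\Big(\sum_{\ell(j,k)=n}\omega_{m,j,k}^2\Big)^{1/2}.
\]
Property (ii) follows from~\eqref{eq:balls}. It implies that, on a punctured neighborhood of $z_n$, we have $\theta_{n,m}=1$ and $\theta_{l,m}=0$ for $l\ne n$. Extending by continuity gives locally Lipschitz functions that satisfy (i).

Almost everywhere, $|\nabla\omega_{m,j,k}|\le C/D_m$, and a nonnegative function has zero gradient at any zero where it is differentiable. The bound in (iii) now follows from the Cauchy--Schwarz inequality. If $q_m>2AD_m(x)$, then by (ii) only one $\theta_{n,m}(x)$ is nonzero. Each of these functions then takes an extreme value, $0$ or $1$, at $x$, and all gradients vanish.

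An index $n$ as in (iv) equals $\ell(j,k)$ for some $m,j,k$ with $\omega_{m,j,k}(x)\ne0$. If $2^{-j}\ge r$, then $z_n\in B(x,2r)\subset B_{j,k}$, so $z_n$ is the earliest pivot in $B(x,2r)$. This accounts for one index. Otherwise $r/A\le2^{-j}<r$, which leaves boundedly many $j$, with at most $2^d$ values of $k$ for each.
\end{proof}

We now superpose the squares of these functions. The resulting kernel has a constant diagonal, which is the source of the cancellation.

\begin{lemma}\label{lem:lipschitz}
Let $z_n\in\Omega$ be distinct and let $p_1\ge p_2\ge\cdots\ge0$ satisfy $p_n\le q_n$. Then the functions
\[
u_n=\Big(\sum_{m\ge n}b_m\theta_{n,m}^2\Big)^{1/2}
\]
are adapted to $(z_n,p_n)$, and $K=\sum_nu_n\otimes u_n$ is Lipschitz with a constant depending only on $d$.
\end{lemma}
\begin{proof}
We refer to properties (i)--(iv) of Lemma~\ref{lem:whitney}. By (i), $u_n(z_n)^2=p_n$ and $\sum_{k\ge n}u_k^2\le\sum_{m\ge n}b_m=p_n$. For the Lipschitz bound we may assume that only finitely many $b_m$ are nonzero. Indeed, truncating $(b_m)$ preserves the hypothesis, and the truncated kernels increase pointwise to $K$. We use the hypothesis in the form
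\begin{equation}\label{eq:mass}
\sum_{m:\,q_m\le t}b_m\le t\qquad(t>0).
\end{equation}
Let $x$ be a point that is not a pivot, at which all $\theta_{n,m}$ and $u_n$ are differentiable and (iii) holds. Almost every $x\in\R^d$ qualifies.

We first estimate a single factor. Put $r=|x-z_n|$. If $\nabla\theta_{n,m}(x)\ne0$, then $\theta_{n,m}(x)\neq0$, so (ii) and (iii) give $|\nabla\theta_{n,m}(x)|\le C/r$ and $q_m\le2Ar$. By~\eqref{eq:mass}, at the point $x$,
\begin{equation}\label{eq:single}
u_n|\nabla u_n|\le\sum_mb_m|\nabla\theta_{n,m}|\le C,\qquad |\nabla u_n|^2\le\sum_mb_m|\nabla\theta_{n,m}|^2\le\frac Cr .
\end{equation}
If $m\ge n$ and $q_m>2Ar$, then $z_n$ is the only one of $z_1,\dots,z_m$ within distance $Ar$ of $x$, so $\theta_{n,m}(x)=1$. Hence $u_n(x)^2\ge p_n-2Ar$, and
\begin{equation}\label{eq:single2}
\sqrt{p_n}\,|\nabla u_n(x)|\le\big(u_n(x)+\sqrt{2Ar}\big)|\nabla u_n(x)|\le C.
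\end{equation}

Now take $y\ne x$ that is not a pivot, and put $h=|x-y|$. Call $n$ \emph{near} if $|x-z_n|\le2h$, and \emph{far} otherwise. Then
\[
\nabla_xK(x,y)=\sum_{\text{near}}u_n(y)\nabla u_n(x)+\sum_{\text{far}}\big(u_n(y)-u_n(x)\big)\nabla u_n(x)+\sum_{\text{far}}u_n(x)\nabla u_n(x).
\]
A nonzero term of the first sum has $u_n(x)u_n(y)\ne0$, and one of $|x-z_n|$ and $|y-z_n|$ lies in $[h/2,3h]$. There are at most $C$ such terms by (iv), and each is bounded by~\eqref{eq:single2}.

For a far index, all points of $B(x,h)$ are at distance at least $|x-z_n|/2$ from $z_n$. By~\eqref{eq:single}, the corresponding term of the second sum is at most $Ch/|x-z_n|$. Summing over dyadic annuli around $x$ with (iv) bounds the second sum by $C$.

The third sum equals
\[
\sum_mb_m\sum_{n\le m,\ n\text{ far}}\theta_{n,m}(x)\nabla\theta_{n,m}(x).
\]
If $D_m(x)>2h$, then every $n\le m$ is far, and the inner sum is zero by differentiating (i). If $AD_m(x)\le2h$, then all its terms vanish by (ii). In the remaining case, (iii) shows that the inner sum is at most $C/h$ and vanishes unless $q_m\le4Ah$. By~\eqref{eq:mass}, the third sum is at most $C$.

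Thus $|\nabla_xK(x,y)|\le C$ for almost every $x$. The claim follows because the truncated kernel is symmetric and locally Lipschitz.
\end{proof}

\begin{theorem}\label{thm:separation}
Let $s=1$ or let $s>0$ be a noninteger, and let $(p_n)$ be positive and nonincreasing.
\begin{enumerate}[label=(\alph*)]
\item Given distinct points $z_n\in\Omega$, some SPD kernel in $\cC^s$ realizes $(z_n,p_n)$ if and only if $p_n=\cO(q_n^s)$.
\item The sequence $(p_n)$ is a convergence curve of an SPD kernel in $\cC^s$ if and only if $p_n=\cO(n^{-s/d})$.
\end{enumerate}
When $s=1$, the infimum of the Lipschitz constants of the kernels in (a) lies between $\Lambda/2$ and $C_d\Lambda$, where $\Lambda=\sup_{n\ge2}p_n/q_n$ and $C_d$ depends only on $d$.
\end{theorem}
\begin{proof}
In (a), necessity is Lemma~\ref{lem:upper}. Sufficiency is Lemma~\ref{lem:linear}(a) for noninteger $s$. For $s=1$, apply Lemmas~\ref{lem:lipschitz} and~\ref{lem:perturb} to $p_n/\Lambda$, which also gives the bound $C_d\Lambda$. If a realizing kernel has Lipschitz constant $L$, then~\eqref{eq:bessel} with $\mu(f)=f(z_n)-f(z_k)$, $k<n$, gives $p_n\le2L\rho_n$. Hence $\Lambda\le2L$. Part (b) follows from (a) and the two volume estimates for $q_n$.
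\end{proof}

Lipschitz continuity therefore says nothing about where the pivots go: taking $p_n=2^{-n}q_n$ for $n\ge2$ and $p_1>p_2$ makes any sequence of distinct points the unique pivot sequence of a Lipschitz SPD kernel. Nor does it restrict the shape of a staircase. Plateaus and drops can be placed at will, as long as the curve stays below a multiple of $n^{-1/d}$.

\section{Error bounds for the Cholesky algorithm on kernels of even smoothness}\label{sec:necessary}
Theorem~\ref{thm:separation} fails when $s=2\nu$ is an even integer, because the factors then share a finite amount of Sobolev energy. Similar trace arguments are classical in the study of eigenvalues of differentiable kernels; see, for example,~\cite{Ha}.

\begin{lemma}\label{lem:energy}
Let $s=2\nu$ be an even integer and let $K\in\cC^s$ be SPD. Then
\[
\sum_n\|u_n\|_{H^\nu(\Omega)}^2<\infty,\qquad \sup_n\|u_n\|_{W^{\nu,\infty}(\Omega)}<\infty .
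\]
\end{lemma}
\begin{proof}
Each $u_n$ is a combination of the functions $K(\cdot,z_k)$, so it is $\nu$ times continuously differentiable. Let $\mu$ be the $\nu$th difference quotient at an interior point $x$ in a unit direction $v$. Then $(\mu\otimes\mu)(K)$ is a difference quotient of $K$ of total order $s$, so it is bounded independently of $x$, $v$, and the step size. By~\eqref{eq:bessel} and Fatou's lemma, $\sum_n|\partial_v^\nu u_n(x)|^2\le C$. Averaging over $v$ gives $\sum_n|\nabla^\nu u_n(x)|^2\le C$. We also have $\sum_nu_n(x)^2\le p_1$, and the standard interpolation inequalities control the intermediate derivatives.
\end{proof}

When $d=1$ and $s=2$, the consequence is immediate. The factor $u_n$ rises from $0$ to $\sqrt{p_n}$ over a distance $\rho_n$, so $p_n/\rho_n\le\int(u_n')^2$ and $\sum p_n/\rho_n<\infty$. In general, the cost of a step is governed by the $H^\nu$ capacity of a ball of radius $p_n^{1/s}$ inside a ball of radius comparable to $\rho_n$. Accordingly, we define
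\[
\cE(p,\rho)=\begin{cases}p\,\rho^{d-s},&d<s,\\ p/\log(e+\rho^s/p),&d=s,\\ p^{d/s},&d>s.\end{cases}
\]
With this notation,~\eqref{eq:test} reads $\sum_n\cE(p_n,n^{-1/d})<\infty$.

\begin{lemma}\label{lem:capacity}
Under the assumptions of Lemma~\ref{lem:energy}, complete pivoting satisfies $\cE(p_n,\rho_n)\le C\|u_n\|_{H^\nu(\Omega)}^2$ for $n\ge2$.
\end{lemma}
\begin{proof}
The interior of $\Omega$ is a bounded Lipschitz domain. By Stein's theorem~\cite[Ch.~VI, Thm.~5]{Stein}, a single linear extension operator is bounded from $W^{k,p}(\Omega)$ to $W^{k,p}(\R^d)$ for all integers $k\ge0$ and all $1\le p\le\infty$. Let $U$ be the extension of $u_n$, and let $\sigma=\sqrt{p_n}$. Then $\|U\|_\infty\le C\sigma$ and $\|U\|_{W^{\nu,\infty}}\le C$.

Fix a smooth even cutoff $\chi$ equal to $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$, and define $U_a$ by $\widehat{U_a}(\xi)=\chi(\xi/a)\widehat U(\xi)$. The corresponding convolution kernel is a Schwartz function with integral one and vanishing higher moments. Hence
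\[
\|\nabla U_a\|_\infty\le Ca\sigma,\qquad\|U-U_b\|_\infty\le Cb^{-\nu}.
\]
Choose $a=c_1/\rho_n$ and $b=\max\{a,C_1\sigma^{-1/\nu}\}$, with $c_1$ small and $C_1$ large, so that these two bounds are at most $\sigma/(4\rho_n)$ and $\sigma/8$. If $w$ is the nearest earlier pivot to $z_n$, then $U(z_n)-U(w)=\sigma$. So $V=U_b-U_a$ satisfies $V(z_n)-V(w)\ge\sigma/2$. In particular $b>a$, and thus $b=C_1p_n^{-1/s}$.

The transform $\widehat V$ is supported in $a\le|\xi|\le2b$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
p_n\le16\|V\|_\infty^2\le C\|u_n\|_{H^\nu(\Omega)}^2\int_a^{2b}\tau^{d-s-1}\,d\tau .
\]
The integral is at most $C\rho_n^{s-d}$ if $d<s$, at most $C\log(e+\rho_n^s/p_n)$ if $d=s$, and at most $Cp_n^{1-d/s}$ if $d>s$.
\end{proof}

It remains to eliminate the distances $\rho_n$, which a packing argument does.

\begin{theorem}\label{thm:necessary}
Let $s$ be an even integer and let $K\in\cC^s$ be SPD. Then every convergence curve of $K$ satisfies~\eqref{eq:test}, and $\|R_n\|_\infty=o(n^{-s/d})$.
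\end{theorem}
\begin{proof}
Lemmas~\ref{lem:energy} and~\ref{lem:capacity} give $\sum_{n\ge2}\cE(p_n,\rho_n)<\infty$. The pivots with $\rho_n>r$ are pairwise more than $r$ apart. So there is a constant $C_2$ such that, for each $j\ge1$, at most $2^{j-1}$ indices have $\rho_n>C_22^{-j/d}$. At least half of the indices in $(2^j,2^{j+1}]$ therefore satisfy both $\rho_n\le C_22^{-j/d}$ and $p_n\ge p_{2^{j+1}}$.

The function $\cE$ is increasing in $p$ and nonincreasing in $\rho$, and it changes by a bounded factor when $\rho$ is doubled. It follows that
\[
\sum_j\cE(2^{js/d}p_{2^j},1)=\sum_j2^j\cE(p_{2^j},2^{-j/d})<\infty .
\]
The same properties bound the sum of $\cE(p_n,n^{-1/d})$ over $2^j\le n<2^{j+1}$ by a multiple of the $j$th term above. This proves~\eqref{eq:test}. The terms also tend to zero, so $2^{js/d}p_{2^j}\to0$, and monotonicity gives $n^{s/d}p_n\to0$.
\end{proof}

The rate $n^{-2}$ observed in~\cite[Fig.~4]{JTW} for the Mat\'ern kernel with parameter $1$ is consistent with this theorem. That kernel has a singularity of the form $|x-y|^2\log|x-y|$, so it lies just outside $C^{1,1}$.

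\section{Kernels of even smoothness with a prescribed convergence curve}\label{sec:sufficient}
We now show that~\eqref{eq:test} is the only obstruction. Throughout this section, $s$ is even and $(p_n)$ is positive and nonincreasing with limit zero. The case $d<s$ is covered by Lemma~\ref{lem:linear}(b). For $d\ge s$, we divide the steps into finite groups and give each group its own cube.

We say that a finite set $I$ of indices \emph{fits} in a cube $Q$ with constant $B$ if there are points $z_n$ and functions $u_n\in C^\infty(\R^d)$, $n\in I$, that vanish outside the interior of $Q$ and satisfy
\begin{equation}\label{eq:fits}
u_n(z_n)=\sqrt{p_n},\qquad\sum_{k\in I,\,k\ge n}u_k^2\le p_n\quad(n\in I),\qquad\Big\|\nabla^s\sum_{n\in I}u_n\otimes u_n\Big\|_\infty\le B .
\end{equation}

\begin{lemma}\label{lem:glue}
Suppose that the positive integers can be partitioned into finite sets that fit, with a common constant, in cubes of finite total volume. Then $(p_n)$ is a convergence curve of an SPD kernel in $\cC^s$.
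\end{lemma}
\begin{proof}
Fix a dyadic cube $Q_0\subset\Omega$. Round each side length up to a power of two. Then shrink all the cubes, with their functions, by a common power of two until the total volume is less than $\vol(Q_0)$. This changes $B$ by a fixed factor. Place the cubes in $Q_0$ as dyadic subcubes with disjoint interiors, in order of decreasing size. There is always room, since the unused part is a nonempty union of dyadic cubes of the current size.

At each point, only one group of functions can be nonzero, so the whole family $(u_n)$ is adapted. The kernel of any finite collection of groups is supported in $Q_0\times Q_0$, and its derivatives of order $s$ are bounded independently of the collection. These kernels are therefore bounded in $\cC^s$, and so their uniform limit lies in $\cC^s$. Now apply Lemma~\ref{lem:perturb}.
\end{proof}

The function $\sqrt{p_n}\,\phi(x/p_n^{1/s})$ shows that a single index fits in a cube of volume $2^dp_n^{d/s}$, with a constant depending only on $d$ and $s$. This settles $d>s$. When $d=s$, it settles only the case $\sum p_n<\infty$, and we need to save a logarithmic factor in volume. We do this by stacking many scales in one cube. We use truncated logarithms, the usual near-minimizers of energy in the critical dimension, and place them by a stopping-time rule. Let
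\[
I_j=\{n:2^{-d(j+1)}<p_n\le2^{-dj}\},\qquad t_j=2^{-dj}\,\#I_j\qquad(j\in\Z).
\]

\begin{lemma}\label{lem:critical}
Let $d=s=2\nu$, let $\lambda\ge1$ be an integer, and put $M=\lambda8^{d\lambda}$. Suppose that $j_1<\dots<j_T$ satisfy $T\le M$, $j_{i+1}-j_i\ge8d\lambda$, and $0<t_{j_i}\le t$. Then $I=I_{j_1}\cup\dots\cup I_{j_T}$ fits in a cube of volume at most $2^{d+1}tM/\lambda$, with a constant depending only on $d$.
\end{lemma}
\begin{proof}
All constants in this proof depend only on $d$. Put $H=8^\lambda$, so that $M=\lambda H^d$ and $64\le M\le2^{4d\lambda}$. Let $Q$ be a dyadic cube with $2tH^d\le\vol(Q)<2^{d+1}tH^d$. Set $j_{T+1}=j_T+8d\lambda$ and $h_i=H2^{-j_i}$, so that $h_{i+1}\le h_i/M^2$. We call the dyadic subcubes of $Q$ of side $h_i$ the cells of level $i$. For $i\le T$, their number is $\vol(Q)/h_i^d\ge2\,\#I_{j_i}$.

\emph{The factors.} Define
\[
\psi(\xi)=\frac1\lambda\sum_{l=1}^\lambda\phi(2^l\xi).
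\]
By~\eqref{eq:bump}, $\psi(0)=1$ and $0\le\psi(\xi)\le\max\{1-4|\xi|^2,0\}$. Moreover, $|\nabla^a\psi|\le C2^{a\lambda}$ for $a\le d+1$. Summing a geometric series gives $|\nabla^\nu\psi(\xi)|\le C\lambda^{-1}\min\{2^\lambda,1/|\xi|\}^\nu$, and since $2\nu=d$,
\begin{equation}\label{eq:smallenergy}
\int|\nabla^\nu\psi|^2\le\frac C\lambda .
\end{equation}
We will assign distinct cells of level $i$ to the indices $n\in I_{j_i}$. We then let $z_n$ be the center of the assigned cell and set
\[
u_n(x)=\sqrt{p_n}\,\psi\Big(\frac{x-z_n}{h_i}\Big),\qquad U_i=\sum_{n\in I_{j_i}}u_n .
\]

\emph{Estimates that hold for every assignment.} Let $X_i(x,y)$ be the vector with entries $\partial^\beta U_i(x)\,\partial^{\beta'}U_i(y)$, where $|\beta|+|\beta'|=d$. Since $p_nh_i^{-d}\le H^{-d}$ for $n\in I_{j_i}$,
\begin{equation}\label{eq:X}
|X_i|\le CH^{-d}2^{d\lambda}\le\frac C{\sqrt M},\qquad|\nabla X_i|\le\frac{CH^{-d}2^{(d+1)\lambda}}{h_i}\le\frac C{h_i}.
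\end{equation}
Let $Y_i$ and $\bar Y_i$ be obtained by averaging $x\mapsto X_i(x,x)$ over the cells of level $i+1$ and of level $i$, respectively. Then
\begin{equation}\label{eq:Y}
|Y_i(x)-X_i(x,x)|\le\frac CM,\qquad|\bar Y_i|\le\frac{CH^{-d}}\lambda=\frac CM .
\end{equation}
The first bound comes from~\eqref{eq:X}. For the second, integrate by parts in $\int\partial^\beta\psi\,\partial^{\beta'}\psi$ until each factor carries $\nu$ derivatives, and use~\eqref{eq:smallenergy}.

The function $Y_i-\bar Y_i$ is constant on cells of level $i+1$ and has mean zero on cells of level $i$. These functions are therefore orthogonal in $L^2(Q)$, and each is bounded by $C/\sqrt M$. As $T\le M$, the sum
\[
S_i=\sum_{l<i}Y_l
\]
has root mean square at most $C_0$ over $Q$, where $C_0$ does not depend on the assignment. Note that $S_i$ is constant on cells of level $i$ and is determined by the earlier levels.

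\emph{The assignment.} We treat the levels in increasing order. Call a cell of level $i$ \emph{free} if $|S_i|\le2C_0$ on it and it meets none of the balls $B(z_k,h_l/M)$ with $k\in I_{j_l}$ and $l<i$. By Chebyshev's inequality, the first requirement excludes at most a quarter of the cells. The cells that meet one of the balls lie in a cube of side $4h_l/M$, and there is at most one such ball for each cell of level $l$. So the second requirement excludes a fraction of at most $M(4/M)^d\le16/M\le1/4$. At least $\#I_{j_i}$ cells are thus free, and we assign only free cells.

With this rule, $Y_i$ vanishes wherever $|S_i|>2C_0$. Since $|Y_i|\le C$, induction gives $|S_i|\le2C_0+C$ for all $i\le T+1$.

\emph{Verification of~\eqref{eq:fits}.} Fix $n\in I$ and $x\in Q$, and let $k\ge n$ be the first index in $I$ with $u_k(x)\ne0$, if there is one. Say $k\in I_{j_l}$. Each level has at most one factor that is nonzero at $x$. If no later level has one, the sum in~\eqref{eq:fits} is at most $p_k\le p_n$. Otherwise $x$ lies in a free cell of a later level, so $|x-z_k|\ge h_l/M$ and $u_k(x)^2\le(1-4M^{-2})p_k$. The later levels contribute at most
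\[
\sum_{i>l}2^{-dj_i}\le2M^{-2d}2^{-dj_l}\le2^{d+1}M^{-2d}p_k\le4M^{-2}p_k,
\]
so the sum is again at most $p_k$.

Finally, let $x,y\in Q$ avoid all cell boundaries. The derivatives of order $d$ of $\sum_{n\in I_{j_l}}u_n\otimes u_n$ at $(x,y)$ are the entries of $X_l(x,y)$ if $x$ and $y$ share a cell of level $l$, and they are zero otherwise. If the points share no cell, there is nothing to prove. If $i\le T$ is the last level at which they do, then $|x-y|\le\sqrt d\,h_i$, and~\eqref{eq:X} and~\eqref{eq:Y} give
\[
\Big|\sum_{l\le i}X_l(x,y)\Big|\le|S_{i+1}(x)|+\frac{Ci}M+C\sum_{l\le i}\frac{h_i}{h_l}\le C .
\]
The bound extends to all $x,y$ by continuity.
\end{proof}

\begin{theorem}\label{thm:sufficient}
Let $s$ be an even integer, and let $(p_n)$ be a positive nonincreasing sequence that satisfies~\eqref{eq:test}. Then there is an SPD kernel in $\cC^s$ for which complete pivoting gives $\|R_{n-1}\|_\infty=p_n$ for every $n\ge1$, however ties are broken.
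\end{theorem}
\begin{proof}
Condition~\eqref{eq:test} forces $p_n\to0$. For $d<s$, use Lemma~\ref{lem:linear}(b). For $d>s$, use Lemma~\ref{lem:glue} with singletons. Suppose that $d=s$.

At least half of the indices $n\in I_j$ satisfy $n\ge\#I_j/2$, and for these $np_n\ge2^{-d-1}t_j$. Hence~\eqref{eq:test} implies
\begin{equation}\label{eq:tsum}
\sum_{j:\,t_j>0}\frac{t_j}{\log(e+1/t_j)}<\infty .
\end{equation}
Only finitely many $j$ have $t_j>2^{-8d}$. Each of the corresponding sets $I_j$ fits in a cube by Lemma~\ref{lem:critical} with $\lambda=T=1$.

For $k\ge8d$, let $J_k=\{j:2^{-k-1}<t_j\le2^{-k}\}$ and $\lambda=\lfloor k/(8d)\rfloor$, so that $M=\lambda8^{d\lambda}\le2^{k/2}$. Split $J_k$ into residue classes modulo $8d\lambda$, and split each class into groups of size $M$ and at most one smaller group. This gives at most $\#J_k/M+8d\lambda$ groups. Lemma~\ref{lem:critical} applies to each of them with $t=2^{-k}$, and the cubes have total volume at most
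\[
\Big(\frac{\#J_k}M+8d\lambda\Big)\frac{2^{d+1}2^{-k}M}\lambda\le C\Big(\frac{2^{-k}\,\#J_k}k+2^{-k/2}\Big).
\]
This is summable in $k$ by~\eqref{eq:tsum}, so Lemma~\ref{lem:glue} applies. In all three cases, the assertion about ties comes from Lemma~\ref{lem:perturb}.
\end{proof}

For example, a $C^{1,1}$ kernel can have $\|R_n\|_\infty$ of exact order $n^{-2/d}(\log n)^{-\beta}$ if and only if $\beta>\min\{1,2/d\}$. This logarithmic gain is not guaranteed at every step, since a staircase can do worse at its corners.

\begin{corollary}\label{cor:littleo}
Let $s$ be an even integer and let $\epsilon_n\to0$. Then some SPD kernel in $\cC^s$ has $p_n\ge\epsilon_nn^{-s/d}$ for infinitely many $n$.
\end{corollary}
\begin{proof}
Choose $0=n_0<n_1<\cdots$ with $\epsilon_{n_i}\le2^{-i}$ for $i\ge1$, and let $p_n=2^{-i}n_i^{-s/d}$ for $n_{i-1}<n\le n_i$. Then $\sum_nn^{s/d-1}p_n\le C\sum_i2^{-i}$, and Lemma~\ref{lem:linear}(b) applies.
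\end{proof}

\section{Other pivoting strategies}\label{sec:other}
We briefly examine two other strategies from~\cite{JTW}. They show that the gain in Theorem~\ref{thm:necessary} survives an inexact search, but can be lost when the pivots are fixed in advance.

\subsection{Approximate complete pivoting}
For a fixed $0<\delta\le1$, the $\delta$-complete rule accepts any $z_n$ with $R_{n-1}(z_n,z_n)\ge\delta\|R_{n-1}\|_\infty$.

\begin{corollary}
Let $s>0$ with $s\notin\{3,5,7,\dots\}$. The set of sequences $(\|R_{n-1}\|_\infty)$ that $\delta$-complete pivoting can produce on SPD kernels in $\cC^s$ does not depend on $\delta$.
\end{corollary}
\begin{proof}
Complete pivoting is $\delta$-complete, which gives one inclusion. For the other, let $p_n=\|R_{n-1}\|_\infty$. This sequence is nonincreasing, the factor $u_n$ vanishes at the earlier pivots, and $\sqrt{\delta p_n}\le u_n(z_n)\le\|u_n\|_\infty\le\sqrt{p_n}$. These facts can replace~\eqref{eq:newton} in Lemmas~\ref{lem:upper} and~\ref{lem:capacity}, with constants that depend on $\delta$. So $(p_n)$ satisfies the condition in Theorem~\ref{thm:separation}(b) or Theorem~\ref{thm:sufficient}, as appropriate.
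\end{proof}

\subsection{Uniform pivoting}
Let $s$ be even, let $\Omega=[0,1]^d$, and pivot at the centers of the $n=m^d$ subcubes of side $1/m$. For $k\ge1$, let $w_k(x)=2^{-ks/2}\phi(2^{k+2}(x-x_k))$, where $x_k$ is the center of $(2^{-k-1},2^{-k})^d$. These cubes are disjoint, so
\[
K(x,y)=e^{-|x-y|^2}+\sum_{k\ge1}w_k(x)w_k(y)
\]
is an SPD kernel in $\cC^s$. Choose $k$ with $1/(4m)<2^{-k}\le1/(2m)$. Then $w_k$ vanishes at every pivot, so the term $w_k\otimes w_k$ survives all $n$ steps. Hence $\|R_n\|_\infty\ge2^{-ks}\ge4^{-s}n^{-s/d}$ for every $m$. On the same kernel, complete pivoting gives $o(n^{-s/d})$.

\section{Consequences of our characterizations}\label{sec:consequences}
The applications discussed in~\cite[Sec.~6]{JTW} inherit converse statements.

\subsection{The P-greedy algorithm and Gaussian process regression}
The function $R_n(x,x)$ is the squared power function of kernel interpolation at the pivots. It is also the posterior variance of a Gaussian process with covariance $K$ after noise-free observations there. Complete pivoting is thus both the P-greedy algorithm~\cite{DSW} and the rule that samples where the variance is largest.

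Theorems~\ref{thm:separation}, \ref{thm:necessary}, and~\ref{thm:sufficient} describe all error histories of these methods in the classes considered. For an SPD kernel in $C^{1,1}$, the maxima of the power functions are $o(n^{-1/d})$. When $d\ge3$, the possible sequences of maxima are exactly the positive nonincreasing elements of $\ell^d$. When $d=2$, they include all such elements of $\ell^2$ and also some sequences outside $\ell^2$.

\subsection{Matrices with prescribed pivots}
For an $m\times m$ SPD matrix $A$, the discrete diagonal Lipschitz constant of~\cite{JTW} is $G_A=\max_{i\ne j}|A_{ii}-A_{ij}|/|i-j|$.

\begin{corollary}\label{cor:matrix}
Let $m\ge2$, let $z_1,\dots,z_m$ be an ordering of $1,\dots,m$, and let $p_1\ge\dots\ge p_m>0$. Put $\Lambda=\max_{2\le n\le m}p_n/q_n$. Every SPD matrix on which complete pivoting can produce these pivots and values has $G_A\ge\Lambda/2$. Some such matrix has $G_A\le C\Lambda$, where $C$ is an absolute constant.
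\end{corollary}
\begin{proof}
The lower bound is proved as in Theorem~\ref{thm:separation}. For the upper bound, extend $(z_n)$ by distinct points of $[1,m]$, set $p_n=0$ for $n>m$, and apply Lemma~\ref{lem:lipschitz} to $p_n/\Lambda$. Take $A_{ij}=\Lambda K(i,j)$. This matrix is SPD because $[u_k(z_n)]_{k,n\le m}$ is triangular with a positive diagonal. The prescribed steps are complete pivoting steps by~\eqref{eq:adapted}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined the convergence curves of the Cholesky algorithm with complete pivoting on convex bodies for Lipschitz and $C^{1,1}$ kernels. For Lipschitz kernels, monotonicity and the bound $p_n=\cO(q_n)$ describe all possible pivots and residual norms. For $C^{1,1}$ kernels, the rate $\cO(n^{-2/d})$ improves to the series condition~\eqref{eq:test}, and no further. The two results extend to noninteger and to even orders of smoothness, respectively.

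We have not settled the odd orders $s\ge3$. There, Lemma~\ref{lem:upper} shows that $p_n=\cO(n^{-s/d})$ is necessary, and Lemma~\ref{lem:linear}(b) shows that $\sum n^{s/d-1}p_n<\infty$ is sufficient. For even $s$, we characterized the curves but not the pivot sequences that can accompany a given curve. It also remains open which curves occur when the kernel is required to be translation invariant.

\end{document}
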